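# A monotone second derivative SQP method: local convergence under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Robinson (RAL-TR-2009-002) proved that a nonmonotone second-derivative SQP method for the $\ell_1$-merit function converges superlinearly near a solution that satisfies linear independence, strict complementarity and second-order sufficiency. We obtain the same rates for a modified method that is *monotone*, and the only condition that we place on the solution is quadratic growth of the merit function. No constraint qualification, strict complementarity or initial multiplier estimate is needed. The method computes no second-order correction and uses one Hessian of the Lagrangian per iteration.

We assume twice continuously differentiable data, a fixed penalty parameter, and bounded, uniformly positive-definite predictor matrices. From every starting point near the solution, all but a uniformly bounded number of iterations accept their first trial point. The iterates and the merit values converge Q-superlinearly, and Q-quadratically if the second derivatives are locally Lipschitz continuous. If the solution is also feasible, the Mangasarian–Fromovitz condition holds and the penalty parameter exceeds all the multipliers, then the iterates are eventually strictly feasible.

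**Keywords:** nonlinear programming, sequential quadratic programming, $\ell_1$-penalty function, Maratos effect, degeneracy, quadratic growth

**AMS classification:** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

In [13], Gould and Robinson studied a sequential quadratic programming (SQP) method for the problem

$$(\ell_1\text{-}\sigma)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1 .$$

Here $[v]^-=\min(0,v)$ and $\sigma>0$ is fixed. Throughout this paper, $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. The function $\phi$ is the exact penalty function for

$$(\text{NP})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0 .$$

Their main result [13, Theorem 4.1] gives Q-superlinear convergence of the primal iterates, and Q-quadratic convergence when the second derivatives are Lipschitz continuous. It requires linear independence of the active gradients (LICQ), strict complementarity, second-order sufficiency and $\sigma>\|y^*\|_\infty$. To avoid the Maratos effect, it also requires that steps which increase $\phi$ be accepted.

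The regularity assumptions have been relaxed for other methods. Stabilized SQP converges quadratically in the primal-dual space when started near a KKT pair that satisfies second-order sufficiency [7]; see [14] for composite problems. For equality constraints, a noncritical multiplier suffices [17]. Wu, Wang and Hu [23] recently obtained a primal Q-quadratic rate for a local method under these hypotheses. Gill, Kungurtsev and Robinson [11] globalize stabilized SQP with a primal-dual augmented Lagrangian. Quadratic growth may hold when no multiplier satisfies second-order sufficiency [1]. Under quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ), Anitescu [2] proved superlinear convergence using possibly nonconvex, quadratically constrained subproblems.

The Maratos effect can reduce a monotone method to linear convergence [24]. The usual remedies evaluate the constraints a second time [9], allow $\phi$ to increase [5, 13], use the individual constraint Hessians [10], or change the merit function or the acceptance test [3, 20].

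Theorem 4.1 removes the regularity assumptions and the nonmonotonicity together. It assumes only quadratic growth of $\phi$ at $x^*$, along with the bounds on the predictor matrices used in [13]. It concerns a modification of the method of [13] in which $\phi$ never increases. Near $x^*$, all but a bounded number of iterations use one evaluation each of $(f,c)$, their first derivatives and the Hessian of the Lagrangian, and these iterations contract the error as Newton's method does. We know of no published result that gives a Q-quadratic rate from this information under quadratic growth alone, with or without monotonicity.

The paper is organized as follows. Section 2 defines the SQP step. Section 3 defines the trial steps, states the algorithm and proves global convergence. Section 4 contains the local analysis, which ends with the rate-of-convergence theorem. Section 5 gives two examples.

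### 1.1. Notation and definitions

We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. The Lagrangian is $\mathcal L(x,y)=f(x)-y^Tc(x)$, and $\nabla\mathcal L(x,y)$ and $H(x,y)$ are its gradient and Hessian in $x$. A subscript $k$ denotes evaluation at $x_k$ and a star denotes evaluation at $x^*$. An index set used as a subscript selects rows. Unmarked norms are Euclidean, and $M^\dagger$ is the pseudoinverse of $M$.

Let $D=[0,\sigma]^m$, so that $\phi(x)=\max_{y\in D}\mathcal L(x,y)$. Given $x^*$, define

$$\mathcal A=\{i:c_i^*=0\},\qquad \mathcal A'=\{i\in\mathcal A:\nabla c_i(x^*)\ne0\},\qquad \mathcal V=\{i:c_i^*<0\},$$

$$D^*=\{y\in D:\ y_i=\sigma\text{ for }i\in\mathcal V,\ \ y_i=0\text{ for }i\notin\mathcal A\cup\mathcal V\},\qquad Y=\{y\in D^*:\nabla\mathcal L(x^*,y)=0\}.$$

Thus $D^*$ is the set of $y\in D$ with $\mathcal L(x^*,y)=\phi^*$. We call $x^*$ a *first-order point* if $Y\neq\emptyset$; every local minimizer of $\phi$ is one. For $x$ near $x^*$ we have $\phi(x)=\max_{y\in D^*}\mathcal L(x,y)$ and

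$$\phi(x)=\mathcal L(x,y)+\sum_{i\in\mathcal A}\max\big(y_ic_i(x),\,(y_i-\sigma)c_i(x)\big)\quad\text{for all }y\in D^*. \tag{1.1}$$

Every term of the sum is nonnegative. If $y\in Y$, then $\mathcal L(x,y)=\phi^*+O(\|x-x^*\|^2)$.

**Definition 1.1. (Quadratic growth)** *The function $\phi$ has quadratic growth at $x^*$ if there is an $\alpha>0$ such that*

$$\phi(x)\ge\phi^*+\alpha\|x-x^*\|^2\quad\text{for all $x$ near $x^*$.}\tag{1.2}$$

The point $x^*$ need not be feasible for (NP). Condition (1.2) holds whenever a KKT pair $(x^*,y^*)$ with $\|y^*\|_\infty<\sigma$ satisfies the usual second-order sufficient condition. In particular, it holds under the hypotheses of [13, Theorem 4.1].

To see this, suppose that $\phi(x)-\phi^*\le o(\|x-x^*\|^2)$ along a sequence that approaches $x^*$ from a unit direction $u$. Then (1.1) with $y=y^*$ shows that $u^TH(x^*,y^*)u\le0$ and that each term of the sum is $O(\|x-x^*\|^2)$. Hence $\nabla c_i(x^*)^Tu\ge0$ for $i\in\mathcal A$, with equality when $y_i^*>0$. This contradicts second-order sufficiency.

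We use two classical estimates.

* *Hoffman's bound* [15]. The distance to the solution set of a fixed, consistent, finite system of linear equations and inequalities is at most a constant times the violation of the system.
* *Wedin's bound* [21]. If $M_1$ and $M_2$ have equal size and rank, then $\|M_1^\dagger-M_2^\dagger\|\le2\|M_1^\dagger\|\,\|M_2^\dagger\|\,\|M_1-M_2\|$.

### 1.2. Algorithm overview

Define the piecewise-linear model and the linearization error by

$$\ell_k(s)=f_k+g_k^Ts+\sigma\|[c_k+J_ks]^-\|_1=\max_{y\in D}\big(\mathcal L(x_k,y)+\nabla\mathcal L(x_k,y)^Ts\big),$$

$$E_k(s)=|f(x_k+s)-f_k-g_k^Ts|+\sigma\|c(x_k+s)-c_k-J_ks\|_1 .$$

Then $|\phi(x_k+s)-\ell_k(s)|\le E_k(s)$, and $E_k(s)$ is known once $f$ and $c$ have been evaluated at $x_k+s$.

As in [13], each iteration begins with a strictly convex quadratic program. The *predictor step* $p_k$ solves

$$\underset{s\in\mathbb R^n}{\text{minimize}}\ \ \ell_k(s)+\tfrac12\lambda_ks^TB_ks. \tag{1.3}$$

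The weight $\lambda_k>0$ replaces the trust region, as in proximal methods for composite problems [18]. The symmetric matrices $B_k$ are arbitrary apart from the following bounds.

**Assumption 1.1.** *There are constants $0<b_1\le b_2$ such that $b_1I\preceq B_k\preceq b_2I$ for all $k$.*

Let $y_k\in D$ be any multiplier vector for (1.3), and put

$$q_k=\lambda_kp_k^TB_kp_k,\qquad \rho_k=\|p_k\|^{1/2}.$$

The optimality conditions for (1.3) are

$$\nabla\mathcal L(x_k,y_k)=-\lambda_kB_kp_k,\qquad \ell_k(p_k)=\mathcal L(x_k,y_k)+\nabla\mathcal L(x_k,y_k)^Tp_k=\mathcal L(x_k,y_k)-q_k. \tag{1.4}$$

It follows that

$$\ell_k(s)\ge\mathcal L(x_k,y_k)-\lambda_kp_k^TB_ks\ \ \text{for all }s,\qquad\text{and}\qquad \ell_k(p_k)\le\phi_k-q_k. \tag{1.5}$$

If $p_k=0$, then $x_k$ is a first-order point.

The rest of the method rests on one observation. A Newton step from $x_k$ gives a merit value $\phi^*+O(\|x_k-x^*\|^2)$. It can therefore fail to decrease $\phi$ only if $x_k$ lies in a valley of the form

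$$\phi(x)-\phi^*\le\Gamma\|x-x^*\|^2 .$$

We add a second-order *offset* to the SQP step. The offset places the next iterate outside this valley or, in one special case, in a region where the Maratos effect does not occur. If an iterate does lie in the valley, we offset the predictor step so that it gives up part of its predicted decrease. A bounded number of such steps suffices to leave the valley.

## 2. Defining the SQP step

We estimate the active set with a square-root threshold, following Facchinei, Fischer and Kanzow [6]. We treat the estimated active constraints as equations and determine their rank from a singular value decomposition. Related constructions are due to Izmailov and Solodov [16] and Wright [22]. Let

$$\mathcal A_k=\{i:|c_i(x_k)|\le\rho_k\},\qquad\mathcal V_k=\{i:c_i(x_k)<-\rho_k\},\qquad \bar g_k=g_k-\sigma\sum_{i\in\mathcal V_k}\nabla c_i(x_k).$$

Let the columns of $U_k$ be the orthonormal left singular vectors of $J_{\mathcal A_k}(x_k)$ whose singular values exceed $\rho_k$. Put

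$$W_k=U_k^TJ_{\mathcal A_k}(x_k),\qquad \hat J_k=U_kW_k .$$

Empty blocks are omitted in what follows.

When multipliers are not unique, some of them may give a singular reduced Hessian. We choose among them by means of a fixed sequence of *anchors* $a_1,a_2,\ldots\in\mathbb R^m$. We require that

$$\{a_\nu\}\text{ is bounded, and no nonzero polynomial of degree at most $n$ vanishes at all its limit points.}\tag{2.1}$$

This requirement does not involve $f$ or $c$. It is met by cycling through the grid $\{0,\sigma/n,\ldots,\sigma\}^m$, and by any sequence that is dense in $D$.

The algorithm keeps a counter $\nu_k$. With $a=a_{\nu_k}$, define $y_k^{\rm F}$ by

$$[y_k^{\rm F}]_{\mathcal A_k}=a_{\mathcal A_k}+(\hat J_k^T)^\dagger\big(\bar g_k-\hat J_k^Ta_{\mathcal A_k}\big), \tag{2.2}$$

with components $\sigma$ on $\mathcal V_k$ and zero elsewhere. This vector need not lie in $D$. Let

$$H_k=H(x_k,y_k^{\rm F}),\qquad K_k=\begin{pmatrix}H_k&W_k^T\\W_k&0\end{pmatrix}.$$

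Provided that

$$K_k\text{ is nonsingular and }\|K_k^{-1}\|\le\nu_k, \tag{2.3}$$

the equality constrained SQP (SEQP) step $d_k$ is defined by

$$K_k\begin{pmatrix}d_k\\-u_k\end{pmatrix}=-\begin{pmatrix}\nabla\mathcal L(x_k,y_k^{\rm F})\\U_k^Tc_{\mathcal A_k}(x_k)\end{pmatrix}. \tag{2.4}$$

If (2.3) fails, the counter is increased, which both changes the anchor and relaxes the test. Near a solution that satisfies the hypotheses of [13, Theorem 4.1], $y_k^{\rm F}$ is the least-squares multiplier and $d_k$ is the ordinary SQP step.

## 3. Defining the trial steps

We first choose a direction $v_k$ and an index set $\mathcal T_k$. Let

$$\mathcal A_k'=\{i\in\mathcal A_k:\|\nabla c_i(x_k)\|>\rho_k\}.$$

If this set is empty, put $\mathcal T_k=\emptyset$ and $v_k=0$. Otherwise, for $i\in\mathcal A_k'$, let $\tau_i=-1$ if $[y_k]_i\ge\sigma-\rho_k$ and $\tau_i=1$ if not. Compute a convex combination

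$$w_k=\sum_{i\in\mathcal A_k'}\theta_i\tau_i\nabla c_i(x_k)$$

of least norm, and let $j$ be an index for which $\theta_j$ is largest. Set

$$(\mathcal T_k,v_k)=\begin{cases}\big(\mathcal A_k',\ w_k/\|w_k\|^2\big)&\text{if }\|w_k\|>\rho_k,\\[2pt] \big(\{j\},\ \tau_j\nabla c_j(x_k)/\|\nabla c_j(x_k)\|^2\big)&\text{otherwise.}\end{cases}$$

The least-norm property gives $\tau_i\nabla c_i(x_k)^Tw_k\ge\|w_k\|^2$. In every case, therefore,

$$\tau_i\nabla c_i(x_k)^Tv_k\ge1\quad\text{for }i\in\mathcal T_k. \tag{3.1}$$

The *offset SQP step* is $s_k^{\rm S}=d_k+tv_k$, where $t\ge0$ is the smallest number for which

$$\tau_i\,[c_k+J_k(d_k+tv_k)]_i\ge3\lambda_k\|d_k\|^2/\sigma\quad\text{for all }i\in\mathcal T_k. \tag{3.2}$$

The *offset predictor step* is $s_k^{\rm P}=p_k+tv_k$, where now $t\ge0$ is the smallest solution of

$$\ell_k(p_k+tv_k)=\phi_k-\tfrac12q_k,\qquad\|tv_k\|\le\|p_k\|. \tag{3.3}$$

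We take $t=0$ if (3.3) has no solution. By (1.5), we always have

$$\ell_k(s_k^{\rm P})\le\phi_k-\tfrac12q_k\quad\text{and}\quad\|s_k^{\rm P}\|\le2\|p_k\|. \tag{3.4}$$

Neither offset requires an evaluation of the problem functions.

**Algorithm 3.1. Monotone algorithm.**

Choose $x_0$, $\lambda_0>0$ and anchors that satisfy (2.1), and set $\nu_0=1$. For $k=0,1,\ldots$, perform the following steps. Each of $x_k$, $\lambda_k$ and $\nu_k$ carries over to the next iteration unless it is reassigned.

1. Solve (1.3) for $(p_k,y_k)$, and stop if $p_k=0$. Form $K_k$, $\mathcal T_k$ and $v_k$.

2. If (2.3) fails, set $\nu_{k+1}=\nu_k+1$ and go to Step 4. Otherwise compute $s_k^{\rm S}$, and go to Step 4 if $\|s_k^{\rm S}\|>\rho_k$.

3. Evaluate $f$ and $c$ at $x_k+s_k^{\rm S}$ and test the conditions
$$E_k(s_k^{\rm S})\le\lambda_k\|s_k^{\rm S}\|^2, \tag{3.5}$$
$$\phi(x_k+s_k^{\rm S})\le\phi_k-\tfrac14\min(q_k,q_k^2). \tag{3.6}$$
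If (3.5) fails, set $\lambda_{k+1}=2\lambda_k$ and end the iteration. If both conditions hold, set $x_{k+1}=x_k+s_k^{\rm S}$ and end the iteration.

4. Evaluate $f$ and $c$ at $x_k+s_k^{\rm P}$. If $E_k(s_k^{\rm P})\le q_k/8$, set $x_{k+1}=x_k+s_k^{\rm P}$. Otherwise set $\lambda_{k+1}=2\lambda_k$.

An iteration is *full* if it accepts $s_k^{\rm S}$, *adjusting* if it increases $\lambda_k$ or $\nu_k$, and *short* otherwise. These three classes are disjoint. A full iteration uses one evaluation each of $(f,c)$, $(g,J)$ and $H$. A short iteration accepts $s_k^{\rm P}$.

By (3.4), whenever $s_k^{\rm P}$ is accepted we have

$$\phi_{k+1}\le\phi_k-\tfrac38q_k. \tag{3.7}$$

Hence every accepted step strictly decreases $\phi$.

**Theorem 3.1.** *Let Assumption 1.1 hold and suppose that the iterates of Algorithm 3.1 are bounded. Then $\{\lambda_k\}$ is bounded. Either the algorithm stops at a first-order point, or every limit point of $\{x_k\}$ is a first-order point.*

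*Proof.* Since $y_k\in D$ and $\lambda_k\ge\lambda_0$, (1.4) shows that $\{p_k\}$ is bounded. All iterates and evaluated trial points therefore lie in a ball, on which $E_k(s)\le\kappa\|s\|^2$ for some $\kappa$. By (3.4) and the bound $q_k\ge\lambda_kb_1\|p_k\|^2$, the weight is not doubled when $\lambda_k\ge\max(\kappa,32\kappa/b_1)$. So it is doubled finitely often.

Suppose that the algorithm does not stop. Then (3.6) and (3.7) give $\phi_{k+1}\le\phi_k-\frac14\min(q_k,q_k^2)$ for all large $k$, so $q_k\to0$ and $p_k\to0$. By (1.4), $\nabla\mathcal L(x_k,y_k)\to0$ and $\phi_k-\mathcal L(x_k,y_k)\to0$. The claim follows because $D$ is compact. □

## 4. Local convergence

Throughout this section, Assumption 1.1 holds and $\phi$ has quadratic growth at $x^*$. We first show that the predictor step measures the distance to $x^*$, so that the index sets and the rank are identified and the counter $\nu_k$ settles. We then determine when the offset SQP step is accepted, and finally we bound the number of iterations at which it is not. Write

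$$\varepsilon_k=\|x_k-x^*\|,\qquad G_k=\phi_k-\phi^*,$$

$$\omega(\varepsilon)=\varepsilon+\max_{\|x-x^*\|\le\varepsilon}\Big(\|\nabla^2f(x)-\nabla^2f(x^*)\|+\sum_i\|\nabla^2c_i(x)-\nabla^2c_i(x^*)\|\Big).$$

Then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, and $\omega(\varepsilon)=O(\varepsilon)$ if the second derivatives are Lipschitz continuous near $x^*$.

Fix $\Lambda\ge\max(\lambda_0,1)$. Choose $\kappa$ so that $E_k(s)\le\kappa\|s\|^2$ whenever $x_k$ and $x_k+s$ lie within distance one of $x^*$, and put

$$\bar\lambda=\max(\Lambda,\,2\kappa,\,64\kappa/b_1).$$

The statements about a single iteration assume that $\lambda_0\le\lambda_k\le\bar\lambda$; Lemma 4.5 justifies this. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $f$, $c$, $\sigma$, $x^*$, $b_1$, $b_2$, $\lambda_0$, $\Lambda$ and the anchors. The value of $C$ may change from line to line. The phrase "$\varepsilon_k$ is small" means that $\varepsilon_k$ lies below a positive threshold with the same dependence.

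### 4.1. Active set and rank identification

The first lemma is closely related to Anitescu's result [1] that quadratic growth and the MFCQ isolate a stationary point. We prove it in the form that we need.

**Lemma 4.1.** *If $\varepsilon_k$ is small, then*

$$\varepsilon_k/C\le\|p_k\|\le C\varepsilon_k,\qquad \operatorname{dist}(y_k,Y)\le C\varepsilon_k, \tag{4.1}$$

$$|\ell_k(p_k)-\phi^*|\le C\varepsilon_k^2,\qquad \phi(x_k+p_k)-\phi^*\le C\varepsilon_k^2. \tag{4.2}$$

*Proof.* We drop the index $k$. For any $y^*\in Y$,

$$\ell(p)\ge\mathcal L(x,y^*)+\nabla\mathcal L(x,y^*)^Tp\ge\phi^*-C\varepsilon^2-C\varepsilon\|p\|.$$

Since $\ell(x^*-x)\le\phi^*+C\varepsilon^2$, relations (1.4) and (1.5) give

$$\ell(p)+q\le\phi^*+C\varepsilon^2+C\varepsilon\|p\|.$$

Subtracting, we obtain $\lambda_0b_1\|p\|^2\le q\le C\varepsilon^2+C\varepsilon\|p\|$. Hence $\|p\|\le C\varepsilon$, and (4.2) follows from the same two inequalities.

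Outside $\mathcal A$, the components of $c+Jp$ have the signs of those of $c^*$, so $y\in D^*$. By (1.4), $\|\nabla\mathcal L(x^*,y)\|\le C\varepsilon$. Hoffman's bound now gives $\operatorname{dist}(y,Y)\le C\varepsilon$.

Suppose that the lower bound on $\|p\|$ is false. Then there is a sequence of admissible triples $(x,\lambda,B)$ along which $0<\varepsilon\to0$ and $\|p\|=o(\varepsilon)$. Put $\hat x=x+p$ and $\hat G=\phi(\hat x)-\phi^*$. By (1.2) and (4.2),

$$(\alpha-o(1))\varepsilon^2\le\hat G\le C\varepsilon^2 .$$

For each $y'\in D^*$ we have $\mathcal L(\hat x,y')\le\phi(\hat x)$, and hence $\nabla\mathcal L(x^*,y')^T(\hat x-x^*)\le C\varepsilon^2$. Apply Hoffman's bound to the inequalities indexed by the vertices of $D^*$. This gives

$$\hat x-x^*=u+z,\qquad \|z\|\le C\varepsilon^2,\qquad \nabla\mathcal L(x^*,y')^Tu\le0\ \text{ for all }y'\in D^*.$$

Let $x(t)=x^*+tu+t^2z$ for a fixed $t\in(0,1]$. For the predictor multiplier $y$, Taylor's theorem gives

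$$\mathcal L(x(t),y)-\phi^*=t\,\nabla\mathcal L(x^*,y)^Tu+t^2\big(\nabla\mathcal L(x^*,y)^Tz+\tfrac12u^TH(x^*,y)u\big)+o(\varepsilon^2).$$

The first term is at most $t^2\nabla\mathcal L(x^*,y)^Tu$. Comparing with the case $t=1$, we find

$$\mathcal L(x(t),y)-\phi^*\le t^2\hat G+o(\varepsilon^2).$$

On the other hand, (1.4) and $\|p\|=o(\varepsilon)$ give $\mathcal L(\hat x,y)=\phi(\hat x)+o(\varepsilon^2)$ and $\nabla\mathcal L(\hat x,y)=o(\varepsilon)$. Also $\|x(t)-\hat x\|\le C(1-t)\varepsilon$. Expanding about $\hat x$, we obtain

$$\mathcal L(x(t),y)-\phi^*\ge\hat G-C(1-t)^2\varepsilon^2-o(\varepsilon^2).$$

Combining the last two inequalities, dividing by $\varepsilon^2$ and passing to the limit gives $(1-t^2)\alpha\le C(1-t)^2$, with $C$ independent of $t$. This is false for $t<1$ close to one. □

Near $x^*$, therefore, the algorithm stops only at $x^*$, and from now on we take $\varepsilon_k>0$. Lemma 4.1 also shows that

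$$\varepsilon_k^2/C\le q_k\le C\varepsilon_k^2,\qquad \sqrt{\varepsilon_k}/C\le\rho_k\le C\sqrt{\varepsilon_k}. \tag{4.3}$$

The behavior of $\phi$ near $x^*$ depends on the set

$$\mathcal S=\{j\in\mathcal A':0<y_j<\sigma\text{ for some }y\in Y\}.$$

For $j\in\mathcal S$ and a corresponding $y$, (1.1) gives $\phi(x)-\phi^*\ge\min(y_j,\sigma-y_j)|c_j(x)|-C\|x-x^*\|^2$. Combining this with (1.2), we find $\gamma>0$ such that

$$\phi(x)-\phi^*\ge\gamma|c_j(x)|\quad\text{for all $j\in\mathcal S$ and all $x$ near $x^*$.} \tag{4.4}$$

**Lemma 4.2.** *If $\varepsilon_k$ is small, then $\mathcal A_k=\mathcal A$, $\mathcal A_k'=\mathcal A'$, $\mathcal V_k=\mathcal V$ and $\|v_k\|\le C$. Moreover:*

(i) *$\hat J_k$ has the same rank as $J^*_{\mathcal A}$, $\|\hat J_k^\dagger\|\le C$, and $\hat J_k$ differs from both $J_{\mathcal A}(x_k)$ and $J^*_{\mathcal A}$ by $O(\varepsilon_k)$;*

(ii) *if $\mathcal S\ne\emptyset$, then $\mathcal T_k\cap\mathcal S\ne\emptyset$;*

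(iii) *if $\mathcal S=\emptyset$, then $\mathcal T_k=\mathcal A'$, and there is a $\bar y\in Y$ such that, for $i\in\mathcal A'$, $\bar y_i=0$ when $\tau_i=1$ and $\bar y_i=\sigma$ when $\tau_i=-1$;*

(iv) *if $\|y\|_\infty<\sigma$ for all $y\in Y$, then $\mathcal V=\emptyset$, $\mathcal T_k=\mathcal A$ and $\tau_i=1$ for all $i\in\mathcal A$.*

*Proof.* The values $c_i(x_k)$, the norms $\|\nabla c_i(x_k)\|$ and the singular values of $J_{\mathcal A}(x_k)$ differ by $O(\varepsilon_k)$ from their counterparts at $x^*$. By (4.3), the threshold $\rho_k$ separates those that vanish at $x^*$ from those that do not. This identifies the three sets and proves (i).

Let $\bar y$ be the point of $Y$ nearest to $y_k$. By (4.1) and (4.3), $\|y_k-\bar y\|<\rho_k<\sigma/2$. Hence

$$\bar y_i<\sigma\ \text{ if }\tau_i=1,\qquad \bar y_i>0\ \text{ if }\tau_i=-1. \tag{4.5}$$

If $\mathcal A'=\emptyset$, then $v_k=0$ and (ii) and (iii) are trivial. Otherwise, let $\Theta$ be the set of convex weights $\theta^*$ on $\mathcal A'$ for which $\sum_i\theta_i^*\tau_i\nabla c_i(x^*)=0$. There are finitely many sign vectors $\tau$, so the constants below may be chosen independently of $\tau$.

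If $\Theta=\emptyset$, then $\|w_k\|\ge1/C>\rho_k$. Thus $\mathcal T_k=\mathcal A'$ and $\|v_k\|\le C$.

If $\Theta\ne\emptyset$, then $\|w_k\|\le C\varepsilon_k\le\rho_k$. Thus $\mathcal T_k=\{j\}$ with $\theta_j\ge1/m$, and again $\|v_k\|\le C$. Since $\sum_i\theta_i\tau_i\nabla c_i(x^*)=O(\varepsilon_k)$, Hoffman's bound gives $\theta^*\in\Theta$ with $\theta_j^*\ge1/m-C\varepsilon_k>0$. Add $t\tau_i\theta_i^*$ to $\bar y_i$ for each $i\in\mathcal A'$. By (4.5), for small $t>0$ the result lies in $Y$ and its $j$th component lies in $(0,\sigma)$. So $j\in\mathcal S$.

These two cases prove (ii). If $\mathcal S=\emptyset$, only the first case can occur, and $\bar y_i\in\{0,\sigma\}$ for $i\in\mathcal A'$. Then (4.5) gives (iii).

Finally, suppose that $\|y\|_\infty<\sigma$ on the compact set $Y$. Then $\mathcal V=\emptyset$, and (4.1) gives $\tau_i=1$ for every $i\in\mathcal A'$. We have $\mathcal A'=\mathcal A$, because the multiplier of an active constraint with zero gradient could be raised to $\sigma$ within $Y$. Similarly $\Theta=\emptyset$, because otherwise we could move from $\bar y$ along some $\theta^*\in\Theta$ until a component reached $\sigma$. This proves (iv). □

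We next show that quadratic growth provides multipliers for which the reduced Hessian is nonsingular. Let the columns of $Z$ be a basis for the null space of $J^*_{\mathcal A}$, and define the affine set

$$\hat Y=\{y\in\mathbb R^m:\nabla\mathcal L(x^*,y)=0,\ \ y_i=\sigma\text{ for }i\in\mathcal V,\ \ y_i=0\text{ for }i\notin\mathcal A\cup\mathcal V\}\supseteq Y.$$

The proof combines the known second-order consequence of quadratic growth (see [4]) with a classical argument for spaces of matrices of bounded rank [8].

**Lemma 4.3.** *There is a $y\in\hat Y$ for which $M(y)=Z^TH(x^*,y)Z$ is nonsingular. An empty matrix counts as nonsingular.*

*Proof.* Choose $y^0\in\hat Y$ to maximize the rank of $M$, and suppose that $M(y^0)u=0$ for some $u\ne0$. Let the columns of $Q$ be an orthonormal basis for the range of $M(y^0)$. The map $M$ is affine, so for every $y\in\hat Y$,

$$\det\Big((Q\ \ u)^TM\big(y^0+t(y-y^0)\big)(Q\ \ u)\Big)=t\,\det\big(Q^TM(y^0)Q\big)\,u^TM(y)u+O(t^2).$$

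The left side vanishes for all $t$ because the rank is maximal at $y^0$. Thus $h=Zu\ne0$ satisfies

$$h^TH(x^*,y)h=0\quad\text{for all }y\in\hat Y. \tag{4.6}$$

Elements of $D^*$ differ from elements of $Y$ only on $\mathcal A$, and $J^*_{\mathcal A}h=0$. So $\nabla\mathcal L(x^*,y)^Th=0$ for all $y\in D^*$. Apply (1.2) at $x^*+th+t^2z$, divide by $t^2$ and let $t\to0$. We obtain

$$\max_{y\in D^*}\Big(\nabla\mathcal L(x^*,y)^Tz+\tfrac12h^TH(x^*,y)h\Big)\ge\alpha\|h\|^2\quad\text{for all }z\in\mathbb R^n .$$

By linear programming duality, the infimum of the left side over $z$ equals $\max_{y\in Y}\frac12h^TH(x^*,y)h$. This is zero by (4.6), which is a contradiction. □

Let $\hat y(a)$ be the orthogonal projection of $a$ onto $\hat Y$. Its components on $\mathcal A$ are given by (2.2), with $J^*_{\mathcal A}$ in place of $\hat J_k$ and $g^*-\sigma\sum_{i\in\mathcal V}\nabla c_i(x^*)$ in place of $\bar g_k$. The anchors are bounded, so Lemma 4.2 and Wedin's bound give

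$$\|y_k^{\rm F}-\hat y(a_{\nu_k})\|\le C\varepsilon_k\quad\text{when $\varepsilon_k$ is small.} \tag{4.7}$$

**Lemma 4.4.** *There is an infinite set $\mathcal I$ of positive integers such that (2.3) holds whenever $\varepsilon_k$ is small and $\nu_k\in\mathcal I$.*

*Proof.* The function $a\mapsto\det M(\hat y(a))$ is a polynomial of degree at most $n$, and it is nonzero by Lemma 4.3. By (2.1), it does not vanish at some limit point $\bar a$ of the anchors.

We claim that there is an $\eta>0$ such that $K_k$ is nonsingular, with $\|K_k^{-1}\|\le1/\eta$, whenever $\varepsilon_k\le\eta$ and $\|a_{\nu_k}-\bar a\|\le\eta$. If not, there is a sequence of instances in which the points tend to $x^*$, the anchors tend to $\bar a$, and the least singular value of $K_k$ tends to zero. Pass to a subsequence along which $U_k\to U$ and $W_k\to W$.

By Lemma 4.2(i), $UW=J^*_{\mathcal A}$, and $W$ has full row rank and the same null space as $J^*_{\mathcal A}$. By (4.7), $H_k\to H(x^*,\hat y(\bar a))$. Since $M(\hat y(\bar a))$ is nonsingular, so is the limit of $K_k$. This contradiction proves the claim.

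Now take $\mathcal I=\{\nu\ge1/\eta:\|a_\nu-\bar a\|\le\eta\}$. □

**Lemma 4.5.** *For every sufficiently small $r>0$ there is a $\delta>0$ with the following property. If $\varepsilon_{k_0}<\delta$ and $\lambda_{k_0}\le\Lambda$, then for all $k\ge k_0$,*

$$\varepsilon_k\le r,\qquad\lambda_k\le\bar\lambda,\qquad\nu_k\le\min\{\nu\in\mathcal I:\nu\ge\nu_{k_0}\}.$$

*Proof.* Every evaluated trial step has norm at most $\max(\rho_k,2\|p_k\|)$. By Lemma 4.1, we may take $r$ so small that, when $\varepsilon_k\le r$ and $\lambda_k\le\bar\lambda$, the point $x_k$ and the evaluated trial points lie within distance one of $x^*$ and satisfy (1.2). We also take $r$ below the threshold of Lemma 4.4. Choose $\delta\le r$ so that $\phi(x)-\phi^*\le\alpha r^2$ for $\|x-x^*\|<\delta$.

Suppose that the three bounds hold at iteration $k$. Monotonicity gives $\alpha\varepsilon_{k+1}^2\le G_{k+1}\le G_{k_0}\le\alpha r^2$. As in Theorem 3.1, the weight is doubled only if $\lambda_k<\max(\kappa,32\kappa/b_1)$, so $\lambda_{k+1}\le\bar\lambda$. The counter increases by at most one, and it does not increase when it lies in $\mathcal I$. The result follows by induction. □

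### 4.2. Local descent properties

Let $\bar\nu=\min\{\nu\in\mathcal I:\nu\ge\Lambda\}$. This number depends only on the quantities on which $C$ may depend.

**Lemma 4.6.** *Suppose that $\varepsilon_k$ is small, $\nu_k\le\bar\nu$ and (2.3) holds. Put $x^+=x_k+s_k^{\rm S}$. Then $\|s_k^{\rm S}\|\le\rho_k$ and*

$$\|x^+-x^*\|\le C\omega(\varepsilon_k)\varepsilon_k,\qquad\phi(x^+)-\phi^*\le C\varepsilon_k^2. \tag{4.8}$$

*If (3.5) also holds, then*

$$\tau_ic_i(x^+)\ge\varepsilon_k^2/C\quad\text{for }i\in\mathcal T_k, \tag{4.9}$$

$$\phi(x^+)-\phi^*\ge\varepsilon_k^2/C\quad\text{if }\mathcal S\ne\emptyset, \tag{4.10}$$

$$\phi(x^+)-\phi^*\le C\|x^+-x^*\|^2\quad\text{if }\mathcal S=\emptyset. \tag{4.11}$$

*Proof.* Write $\varepsilon=\varepsilon_k$, $h=x^*-x_k$, $\hat y=\hat y(a_{\nu_k})$ and $\bar u=U_k^T[\hat y-y_k^{\rm F}]_{\mathcal A}$. The vectors $\hat y$ and $y_k^{\rm F}$ agree outside $\mathcal A$. Taylor's theorem, (4.7) and Lemma 4.2(i) give

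$$\begin{aligned}0=\nabla\mathcal L(x^*,\hat y)&=\nabla\mathcal L(x_k,\hat y)+H(x_k,\hat y)h+O(\omega(\varepsilon)\varepsilon)\\&=\nabla\mathcal L(x_k,y_k^{\rm F})-W_k^T\bar u+H_kh+O(\omega(\varepsilon)\varepsilon).\end{aligned}$$

Also $c_{\mathcal A}(x_k)+J_{\mathcal A}(x_k)h=O(\varepsilon^2)$, and so $U_k^Tc_{\mathcal A}(x_k)+W_kh=O(\varepsilon^2)$. Subtracting these relations from (2.4) and using $\|K_k^{-1}\|\le\bar\nu$, we obtain

$$d_k-h=O(\omega(\varepsilon)\varepsilon),\qquad W_k(d_k-h)=O(\varepsilon^2).$$

It follows that

$$[c_k+J_kd_k]_{\mathcal A}=[c_k+J_kh]_{\mathcal A}+U_kW_k(d_k-h)+\big(J_{\mathcal A}(x_k)-\hat J_k\big)(d_k-h)=O(\varepsilon^2).$$

By (3.1), the number $t$ in (3.2) is therefore $O(\varepsilon^2)$, and so $s_k^{\rm S}-d_k=O(\varepsilon^2)$. This proves the first bound in (4.8) and shows that $c_{\mathcal A}(x^+)=O(\varepsilon^2)$. The second bound follows from (1.1) with any $y\in Y$. For small $\varepsilon$ we also have

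$$\|d_k\|\ge\varepsilon/2,\qquad\|s_k^{\rm S}\|^2\le2\|d_k\|^2,\qquad\|s_k^{\rm S}\|\le2\varepsilon\le\rho_k.$$

Now let (3.5) hold. For $i\in\mathcal T_k$, (3.2) gives

$$\tau_ic_i(x^+)\ge\frac{3\lambda_k\|d_k\|^2-E_k(s_k^{\rm S})}{\sigma}\ge\frac{\lambda_k\|d_k\|^2}{\sigma}\ge\frac{\lambda_0\varepsilon^2}{4\sigma},$$

which is (4.9). Together with Lemma 4.2(ii) and (4.4), this proves (4.10).

If $\mathcal S=\emptyset$, use (1.1) at $x^+$ with the vector $\bar y$ of Lemma 4.2(iii). The terms with $i\in\mathcal A'$ vanish by (4.9). The other terms are $O(\|x^+-x^*\|^2)$, because their constraints vanish at $x^*$ together with their gradients. This proves (4.11). □

**Lemma 4.7.** *There is a constant $\Gamma$ such that, if $\varepsilon_k$ is small, $\nu_k\le\bar\nu$ and iteration $k$ is short, then $\mathcal S\ne\emptyset$ and $G_k\le\Gamma\varepsilon_k^2$.*

*Proof.* The iteration is not adjusting, so (2.3) holds. By Lemma 4.6, Step 3 is reached. There (3.5) holds and (3.6) fails, since the iteration is short. Hence

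$$G_k<\phi(x_k+s_k^{\rm S})-\phi^*+\tfrac14q_k^2 .$$

By (4.3) and (4.8), $G_k\le\Gamma\varepsilon_k^2$ for a suitable $\Gamma$. If $\mathcal S$ were empty, then (1.2), (4.8) and (4.11) would give $\alpha\varepsilon_k^2\le C\omega(\varepsilon_k)^2\varepsilon_k^2$. This is false for small $\varepsilon_k$. □

To count short iterations we use the complementarity gap

$$R_k=\phi_k-\mathcal L(x_k,y_k)\ge0.$$

By (1.4), (4.2) and (1.2), when $\varepsilon_k$ is small we have

$$R_k\le\phi_k-\ell_k(p_k)\le G_k+C\varepsilon_k^2\le CG_k. \tag{4.12}$$

The next lemma shows that a short iteration increases $R_k$ while it reduces $G_k$ by a fixed factor. In view of (4.12), this cannot continue for long.

**Lemma 4.8.** *There is a constant $\zeta\in(0,1)$ such that, if $\varepsilon_k$ is small, $\nu_k\le\bar\nu$ and iteration $k$ is short, then*

$$G_{k+1}\le(1-\zeta)G_k\qquad\text{and}\qquad R_{k+1}\ge R_k+\zeta G_k.$$

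*Proof.* Write $\varepsilon=\varepsilon_k$. By Lemma 4.7 and (4.3), $q_k/8\ge\zeta G_k$ for some constant $\zeta\in(0,1)$. The first claim follows from (3.7).

We next show that (3.3) has a solution $t=O(\varepsilon^2)$. By Lemmas 4.7 and 4.2(ii), there is an index $j\in\mathcal T_k\cap\mathcal S$. From (4.2) and (4.4), $|c_j(x_k+p_k)|\le C\varepsilon^2$.

Let $0\le t\le\varepsilon^{3/2}$. Then $\|tv_k\|\le\|p_k\|$, and the linearization errors at $p_k$ and $p_k+tv_k$ are $O(\varepsilon^2)$. So (3.1) gives $\tau_jc_j(x_k+p_k+tv_k)\ge t-C\varepsilon^2$. By (4.4),

$$\ell_k(p_k+tv_k)\ge\phi(x_k+p_k+tv_k)-C\varepsilon^2\ge\phi^*+\gamma t-C\varepsilon^2.$$

The right side is at least $\phi_k$ when $t=(C+\Gamma)\varepsilon^2/\gamma$, and this value is below $\varepsilon^{3/2}$ for small $\varepsilon$. At $t=0$ the left side is at most $\phi_k-q_k$. By continuity, (3.3) has a solution between these two values. Thus

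$$s_k^{\rm P}=p_k+z,\qquad\|z\|\le C\varepsilon^2,\qquad\ell_k(s_k^{\rm P})=\phi_k-\tfrac12q_k.$$

Since $E_k(s_k^{\rm P})\le q_k/8$, it follows that

$$\phi_{k+1}\ge\phi_k-\tfrac58q_k. \tag{4.13}$$

We now compare the models $\ell_k$ and $\ell_{k+1}$ at the point $x_k+p_k=x_{k+1}-z$. We have

$$(c_{k+1}-J_{k+1}z)-(c_k+J_kp_k)=(c_{k+1}-c_k-J_ks_k^{\rm P})-(J_{k+1}-J_k)z,$$

and the same identity holds for $f$ and $g$. Therefore

$$\ell_{k+1}(-z)\le\ell_k(p_k)+E_k(s_k^{\rm P})+C\varepsilon^3\le\mathcal L(x_k,y_k)-\tfrac78q_k+C\varepsilon^3 .$$

Since $\varepsilon_{k+1}\le\varepsilon+2\|p_k\|\le C\varepsilon$, Lemma 4.1 gives $\|p_{k+1}\|\le C\varepsilon$. Applying (1.5) at iteration $k+1$ with $s=-z$, we obtain

$$\mathcal L(x_{k+1},y_{k+1})\le\ell_{k+1}(-z)+C\varepsilon^3\le\mathcal L(x_k,y_k)-\tfrac78q_k+C\varepsilon^3. \tag{4.14}$$

Subtracting (4.14) from (4.13) gives $R_{k+1}\ge R_k+\frac14q_k-C\varepsilon^3$. By (4.3), for small $\varepsilon$ this is at least $R_k+\frac18q_k\ge R_k+\zeta G_k$. □

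### 4.3. Local convergence with an offset SEQP step

We can now prove the main result. Its conditions on $\lambda_{k_0}$ and $\nu_{k_0}$ hold automatically when $k_0=0$.

**Theorem 4.1. (Monotone local convergence result)** *Let $f$ and $c$ be twice continuously differentiable, let Assumption 1.1 hold, and suppose that $\phi$ has quadratic growth at $x^*$. For every $\Lambda\ge\max(\lambda_0,1)$ there are constants $\delta>0$, $N$ and $C$ with the following property.*

*Suppose that Algorithm 3.1 reaches an iteration $k_0$ with $\|x_{k_0}-x^*\|<\delta$, $\lambda_{k_0}\le\Lambda$ and $\nu_{k_0}\le\Lambda$. Then it either stops at $x^*$ or converges to $x^*$, and $\phi$ decreases at every accepted step. Moreover, the following hold, where the rates refer to the case in which the algorithm does not stop.*

(i) *All but at most $N$ of the iterations $k\ge k_0$ are full, and each of these full iterations satisfies*
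$$\|x_{k+1}-x^*\|\le C\,\omega(\|x_k-x^*\|)\,\|x_k-x^*\|.$$

(ii) *The sequences $\{x_k\}$ and $\{\phi_k\}$ converge Q-superlinearly. The multipliers satisfy $\operatorname{dist}(y_k,Y)\le C\|x_k-x^*\|$ for $k\ge k_0$, so they approach $Y$ R-superlinearly.*

(iii) *If the second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$, then the rates in* (ii) *are Q-quadratic and R-quadratic, respectively, and*
$$\|x_k-x^*\|\le2^{-2^{\,k-k_0-N}}\quad\text{for }k\ge k_0+N.$$

(iv) *If $\|y\|_\infty<\sigma$ for all $y\in Y$, then $c(x_{k+1})>0$ after every full iteration $k\ge k_0$. If the algorithm does not stop, its iterates are therefore eventually strictly feasible for* (NP), *and $\{f_k\}$ is eventually strictly decreasing.*

*Proof.* Choose $r$ so small that all the preceding lemmas apply when $\varepsilon_k\le r$, and take $\delta$ from Lemma 4.5. Then $\varepsilon_k\le r$, $\lambda_k\le\bar\lambda$ and $\nu_k\le\bar\nu$ for all $k\ge k_0$. The number of adjusting iterations from $k_0$ onwards is thus at most

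$$N_1=\lceil\log_2(\bar\lambda/\lambda_0)\rceil+\bar\nu.$$

By (4.8), full iterations satisfy the estimate in (i). We reduce $r$ so that they also satisfy $\varepsilon_{k+1}\le\varepsilon_k/2$.

We claim that a full iteration is never followed immediately by a short one. By Lemma 4.7, we need only consider the case $\mathcal S\ne\emptyset$. If iteration $k$ is full, then (4.10) and (4.8) give

$$G_{k+1}\ge\varepsilon_k^2/C\qquad\text{and}\qquad\varepsilon_{k+1}^2\le C\omega(r)^2\varepsilon_k^2 .$$

After a further reduction of $r$, these imply $G_{k+1}>\Gamma\varepsilon_{k+1}^2$. The claim follows from Lemma 4.7.

Next, suppose that the $l\ge1$ consecutive iterations $k,\ldots,k+l-1$ are short. Lemma 4.8, the inequality $R_k\ge0$ and (4.12) give

$$\zeta G_k\le R_{k+l}\le CG_{k+l}\le C(1-\zeta)^lG_k.$$

Since $G_k>0$, the length $l$ is at most a constant $N_2$.

The adjusting iterations divide the other iterations into at most $N_1+1$ consecutive blocks. Each block consists of at most $N_2$ short iterations followed only by full ones. Hence (i) holds with

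$$N=N_1+(N_1+1)N_2.$$

If the algorithm stops, it does so at $x^*$ by Lemma 4.1. Otherwise all late iterations are full, and $x_k\to x^*$.

The rates for $x_k$ and $y_k$ in (ii) and (iii) follow from (i) and (4.1). For the merit values, let iterations $k-1$ and $k$ be full. If $\mathcal S\ne\emptyset$, then (4.8) and (4.10) give

$$G_{k+1}\le C\varepsilon_k^2\le C\omega(\varepsilon_{k-1})^2\varepsilon_{k-1}^2\qquad\text{and}\qquad\varepsilon_{k-1}^2\le CG_k.$$

If $\mathcal S=\emptyset$, then (4.11), (4.8) and (1.2) give

$$G_{k+1}\le C\omega(\varepsilon_k)^2\varepsilon_k^2\qquad\text{and}\qquad\varepsilon_k^2\le CG_k.$$

In both cases $G_{k+1}=o(G_k)$, and $G_{k+1}\le CG_k^2$ when $\omega(\varepsilon)=O(\varepsilon)$.

For the last bound in (iii), fix $C\ge1$ such that $\varepsilon_{k+1}\le C\varepsilon_k^2$ at full iterations and $\varepsilon_{k+1}\le C\varepsilon_k$ at all others. The latter is possible by (3.4) and (4.1). Let $n_k\le N$ be the number of iterations among $k_0,\ldots,k-1$ that are not full, and put $\xi_k=C^{1+N-n_k}\varepsilon_k\ge\varepsilon_k$. Then $\xi_{k+1}\le\xi_k^2$ at full iterations and $\xi_{k+1}\le\xi_k$ otherwise. Reducing $\delta$ so that $C^{1+N}\delta\le\frac12$ gives the bound.

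Finally, under the hypothesis of (iv), Lemma 4.2(iv) and (4.9) give $c_{\mathcal A}(x_{k+1})>0$ after a full iteration. The other constraints are positive near $x^*$, because $\mathcal V=\emptyset$. Since $\phi=f$ at feasible points, (iv) follows. □

**Corollary 4.1.** *Let Assumption 1.1 hold. Suppose that Algorithm 3.1 generates a bounded infinite sequence with a limit point $x^*$ at which $\phi$ has quadratic growth. Then $x_k\to x^*$, and the conclusions of Theorem 4.1 hold for some $k_0$.*

*Proof.* By Theorem 3.1, $\{\lambda_k\}$ is bounded. Lemma 4.5, applied at an iterate sufficiently close to $x^*$, then shows that $\{\nu_k\}$ is bounded. Let $\Lambda$ bound both sequences, and choose $k_0$ so that $\varepsilon_{k_0}$ is below the corresponding $\delta$. □

The hypothesis of (iv) holds when $x^*$ is feasible, the MFCQ holds, and $\sigma$ exceeds the infinity norm of every Lagrange multiplier. It therefore holds in the setting of [13, Theorem 4.1], where $Y=\{y^*\}$. Parts (i)–(iii) also cover equality constraints, written as pairs of inequalities.

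When $\mathcal S\ne\emptyset$, the late steps satisfy much more than the test (3.6). In this case $G_k/\varepsilon_k^2\to\infty$ by (4.8) and (4.10). Both the actual decrease in $\phi$ and the decrease in the model $\ell_k(s)+\frac12s^TH_ks$ equal $G_k+O(\varepsilon_k^2)$. Their ratio tends to one, so these steps are very successful in the sense of [13].

## 5. Examples

The first example shows that SQP steps without an offset may increase $\phi$ infinitely often, from an open set of starting points, even at a regular solution.

**Example 5.1.** Let $x=(u,v)$, $\sigma=3$ and

$$c=v-u^2,\qquad f=c+u^2+2uc^2+\tfrac2{15}u^5 .$$

The origin, with $y^*=1$, satisfies the LICQ, strict complementarity and second-order sufficiency. Consider the equality constrained SQP step with Hessian $H(x,1)$. On the set $c+\nabla c^Ts=0$, its quadratic model equals, up to a constant,

$$\big(2u-2c^2+\tfrac23u^4\big)s_1+\big(1-4uc+\tfrac43u^3\big)s_1^2.$$

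In the coordinates $(u,c)$, the iteration is therefore

$$u^+=\frac{c^2-4u^2c+u^4}{1-4uc+\frac43u^3},\qquad c^+=-(u^+-u)^2.$$

Let $c=\mu u^2$, where $|\mu|\le1/20$ and $u\ne0$ is small. Two steps give

$$u^+=u^4\big(1-4\mu+\mu^2+O(|u|^3)\big),\qquad c^+=-u^2\big(1+O(|u|^3)\big),$$

$$u^{++}=u^4\big(1+O(|u|^3)\big),\qquad c^{++}=-u^8\big(4\mu-\mu^2+O(|u|^3)\big)^2.$$

Since $(4\mu-\mu^2)^2<0.042$, two steps map this set of starting points into itself. However, $\phi\le1.1u^2+O(|u|^5)$ at the start, while $\phi=2u^2+O(|u|^5)$ after one step. Thus $\phi$ increases at every second iteration.

The second example explains why Theorem 4.1 allows some iterations that are not full.

**Example 5.2.** For $\varepsilon>0$ and $\beta=\pm3$, let $\sigma=2$ and

$$c=v+\beta u^2,\qquad f=c+(u-\varepsilon)^2 .$$

Then $\phi=(u-\varepsilon)^2+|c|$, and the solution is $x^*=(\varepsilon,-\beta\varepsilon^2)$ with $y^*=1$. At the origin, the values of $f$, $c$, $g$, $J$ and $H(\cdot,y^*)$ do not depend on $\beta$. A step $s$ computed from these data is thus the same for both problems.

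If this step increases $\phi$ for neither problem, then $(s_1-\varepsilon)^2+3s_1^2\le\varepsilon^2$, so $s_1\le\varepsilon/2$. The error, initially $\varepsilon+O(\varepsilon^3)$, is then still at least $\varepsilon/2$. Hence no deterministic rule based on these data gives a first trial step that is both monotone and superlinear uniformly over this family.

## 6. Conclusions and future work

Gould and Robinson obtained fast local convergence at regular solutions by allowing the merit function to increase. We have shown that a monotone modification of their method attains the same rates at every point where $\phi$ has quadratic growth, under the same bounds on $B_k$ and with Lipschitz second derivatives for the quadratic rate.

The analysis has three parts. Quadratic growth supplies multipliers with a nonsingular reduced Hessian, which keeps the number of anchor changes finite. A second-order offset prevents the Maratos effect from recurring after a full step. The growth of the complementarity gap limits the number of short steps that can precede a full one.

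The results concern Algorithm 3.1, in exact arithmetic and with fixed $\sigma$, and not the unmodified method of [13]. The constants $\delta$ and $N$ depend on the problem and may be poor; with grid anchors, our bound on the number of anchor changes can be exponential in $m$. We have not tested the method numerically. An implementation for large problems would need a sparse substitute for the singular value decomposition and a rule for decreasing $\lambda_k$. It also remains to determine whether the analysis extends to nonisolated minimizers.
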